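\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\mb}{\mathbf}
\newcommand{\bs}{\boldsymbol}
\newcommand{\bS}{\boldsymbol\Sigma}
\newcommand{\bT}{\boldsymbol\Theta}

\begin{document}

\title{Minimax Tests for the Mean Matrix in Transposable Data\\ with Unknown Row and Column Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When each subject contributes a matrix, hypotheses about the mean must be tested in the presence of dependence along both rows and columns. We determine how many subjects this requires and how much power is attainable. The $p\times q$ matrix of contrasts is taken to be matrix-variate normal with two completely unknown covariance factors, and the signal is measured by the noncentrality $\Delta$ of Hotelling's $T^2$. Let $\kappa=\max(p/q,q/p)$. Power arbitrarily close to one can be guaranteed for large $\Delta$ if and only if the sample size satisfies $N\geq\kappa+1$. For every such $(N,p,q)$, the smallest detectable $\Delta$ is of order $\{pq/(1-\kappa/N)\}^{1/2}$. In particular, two square matrices of any size achieve the same rate as if the covariance were known. When $pq$ and $N-\kappa$ diverge, we obtain the exact limit of the minimax power. The tests that attain these bounds have parameter-free null distributions and estimate no covariance matrix.
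\end{abstract}

\section{Introduction}\label{s:intro}
Many studies record a two-way table of measurements on each subject, for example the expression levels of a set of genes in several tissues. Such data are called transposable \citep{Allen2010}, because neither the rows nor the columns can be treated as independent replicates. A basic question is whether prescribed groups of columns share a mean vector. \citet{Touloumis2015} answered it with a test of the type of \citet{Chen2010}, whose size is asymptotically correct under a wide range of two-way dependence structures. Their work leaves open how much power can be guaranteed when the dependence is unknown, and whether the few subjects in such studies can guarantee any.

To state the problem formally, let $\mb X_1,\ldots,\mb X_N$ be independent and identically distributed $r\times c$ matrices with mean $\mb M$, and consider
\begin{equation}
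\mathrm H_0:\mb R^T\mb M\mb C=\mb 0\quad\text{vs.}\quad \mathrm H_1:\mb R^T\mb M\mb C\neq\mb 0,
\label{hyp}
\end{equation}
where the known matrices $\mb R$ ($r\times p$) and $\mb C$ ($c\times q$) have orthonormal columns. The hypothesis of $g$ column groups has $\mb R=\mb I_r$ and $q=c-g$. Other choices give simultaneous row and column groups, or an additive mean matrix, both of which \citet{Touloumis2015} left for future work. If the contrasts $\mb R^T\mb X_i\mb C$ are normal with row covariance $\bS_1$ and column covariance $\bS_2$, the strength of the signal is
$$\Delta=N\,\tr\left\{\bS_1^{-1}(\mb R^T\mb M\mb C)\bS_2^{-1}(\mb R^T\mb M\mb C)^T\right\}.$$
With $\bS_1$ and $\bS_2$ known, the $\chi^2$ test detects $\Delta$ of order $\sqrt{pq}$, and this order is optimal.

The available tests fall far short of this benchmark. A statistic based on the Frobenius norm can miss an arbitrarily large $\Delta$: it suffices to place the signal in one row and to shrink the scale of that row. Hotelling's $T^2$ has no such weakness, but it needs $N>pq$. Substituting estimates of $\bS_1$ and $\bS_2$ is problematic in small samples. For $N=2$ and $p=q$, for instance, centering leaves one residual matrix, and the profile likelihood of $\bS_2$ is constant.

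Earlier work has mostly followed the route of estimation. \citet{Allen2012} and \citet{Hornstein2019} decorrelate transposable data using penalized covariance estimators. For unrestricted factors, \citet{Drton2021} and \citet{Derksen2021} determined when the maximum likelihood estimator exists. \citet{Franks2026} bounded its error when $N$ exceeds $\kappa=\max(p/q,q/p)$ by logarithmic factors, and \citet{He2026} did so when $N$ is at least a large constant multiple of $\kappa$. With sample splitting, such bounds can be turned into tests in those ranges. They identify neither the sample size at which testing becomes possible nor the optimal power when $N$ is comparable to $\kappa$. For vectors ($q=1$), \citet{Bai1996} calculated the high-dimensional power of $T^2$. \citet{Hoff2016} proved impossibility results for invariant tests of the row covariance. We know of no minimax theory for~(\ref{hyp}) with both factors unrestricted.

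The main contribution of this article is such a theory. We show that the exact sample size threshold is $N\geq\kappa+1$. Whenever this holds, the minimax separation is of order
\begin{equation}
\Delta_\ast=\sqrt{\frac{pq}{1-\kappa/N}},
\label{rate}
\end{equation}
with constants that do not depend on $(N,p,q)$. We also find the sharp constant when $pq$ and $N-\kappa$ diverge, however slowly. Two new statistics give the upper bounds. One compares determinants along a matrix pencil and works at the threshold itself. The other averages univariate statistics over directions generated by the residuals.

Section~\ref{s:tests} presents the model, the statistics and the theorems. Section~\ref{s:examples} applies the threshold to two study designs, and Section~\ref{s:discussion} lists what remains open. All proofs are in the Appendices.

\section{Optimal Test Statistics for the Mean Matrix}\label{s:tests}
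Call a matrix standard normal if its elements are independent $\mathrm N(0,1)$ variables, and let $\|\cdot\|$ be the Frobenius norm. We assume that
\begin{equation}
\mb R^T\mb X_i\mb C=\mb R^T\mb M\mb C+\mb L_1\mb E_i\mb L_2^T
\label{model}
\end{equation}
for $i=1,\ldots,N$, where
\begin{enumerate}
\item $\mb E_1,\ldots,\mb E_N$ are independent standard normal $p\times q$ matrices,
\item $\mb L_1$ and $\mb L_2$ are the lower triangular Cholesky factors of unknown and arbitrary positive-definite matrices $\bS_1$ and $\bS_2$,
\item the distribution of the remaining part of $\mb X_i$ is unspecified.
\end{enumerate}
Transposing if necessary, we take $p\geq q$, so that $\kappa=p/q$. An orthogonal transformation across subjects turns the contrasts into
\begin{equation}
\mb Y_0=\mb L_1(\bT+\mb Z_0)\mb L_2^T,\qquad \mb Y_i=\mb L_1\mb Z_i\mb L_2^T\quad(i=1,\ldots,N-1).
\label{canonical}
\end{equation}
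Here $\mb Y_0$ is $\sqrt N$ times the average contrast, the $\mb Z_i$ are independent and standard normal, and $\|\bT\|^2=\Delta$. Fix $\alpha\in(0,1)$. The minimax power at separation $t>0$ is
$$\beta_N(t)=\sup_\phi\ \inf_{(\mb M,\bS_1,\bS_2):\,\Delta\geq t}\E[\phi],$$
where $\phi$ ranges over all tests whose size is at most $\alpha$ for every $(\bS_1,\bS_2)$.

\begin{theorem}\label{main}
Under model~(\ref{model}), the following hold for all $N$, $p$ and $q$.
\begin{enumerate}
\item[(i)] If $N\leq\kappa$, then $\beta_N(t)=\alpha$ for every $t$.
\item[(ii)] If $\kappa<N<\kappa+1$, then $\beta_N(t)\leq1-\{(\kappa+1-N)/5\}^{1/(1-\alpha)}$ for every $t$.
\item[(iii)] For each $\beta\in(\alpha,1)$ there are $k_1,k_2>0$, depending only on $\alpha$ and $\beta$, such that
$$\beta_N(k_1\Delta_\ast)\leq\beta\leq\beta_N(k_2\Delta_\ast)\quad\text{whenever }N\geq\kappa+1.$$
\end{enumerate}
\end{theorem}

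Both of our statistics are invariant under $\mb Y_i\mapsto\mb L_1\mb Y_i\mb L_2^T$ for nonsingular lower triangular $\mb L_1$ and $\mb L_2$. The reason is that multiplication by $\mb L_2^T$ preserves the span of the first $l$ columns of a matrix, for every $l$, and multiplication by $\mb L_1$ does the same for rows. The null distributions are therefore free of parameters. Each test rejects when its statistic exceeds the upper $\alpha$-quantile of its null distribution, which can be simulated from standard normal matrices.

For the first statistic, suppose that $N\geq\kappa+1$. This is exactly the condition under which $[\mb Y_2,\ldots,\mb Y_{N-1}]$ has at least $p-q$ columns. Let $\mb W$ consist of the first $p-q$ of them, and put
$$\ell(t)=\log\left|\det[\,\mb Y_0\sin t+\mb Y_1\cos t,\ \mb W\,]\right|.$$
With $\ell_i$ the average of $\ell(t)$ over $2^{-i-1}\leq t\leq2^{-i}$, the \emph{determinant statistic} is
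$$S_N=\sum_{i\geq1}\frac{\ell_0-\ell_i}{i(i+1)}.$$
The null variance of a single log-determinant grows with the dimension. Averaging over $t$ removes this growth, and we show that it does so under every alternative as well.

\begin{theorem}\label{det}
For each $\beta\in(\alpha,1)$ there is $k_3$, depending only on $\alpha$ and $\beta$, such that the test based on $S_N$ has power at least $\beta$ whenever $N\geq\kappa+1$ and $\Delta\geq k_3p$.
\end{theorem}

Since
\begin{equation}
\Delta_\ast^2=p^2\left(\frac1\kappa+\frac1{N-\kappa}\right),
\label{rate2}
\end{equation}
this test has the optimal rate if either $\kappa$ or $N-\kappa$ is bounded. For $N=2$ and $p=q$ it attains the known-covariance rate $\sqrt{pq}$.

For the second statistic, suppose that $N\geq\kappa+16$, and let $m=\lfloor\sqrt{N-\kappa}\rfloor$, $\mathcal I_1=\{2m,\ldots,N-1\}$ and $\mathcal I_2=\{m,\ldots,2m-1\}$. For $k\in\{p,q\}$, draw a \emph{$k$-allocation} $(l_i)_{i\in\mathcal I}$ on an index set $\mathcal I$ as follows.
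\begin{enumerate}
\item Put $\mathcal I$ in a uniformly random order.
\item Give the first two indices independent values, uniform on $\{0,\ldots,\lfloor(q-1)/2\rfloor\}$.
\item Give each later index the largest value in $\{0,\ldots,q\}$ that keeps the total at most $k-1$.
\end{enumerate}
In the two uses below, the final total is exactly $k-1$. Given a $p$-allocation on $\mathcal I_1$, let $\mb a\neq\mb 0$ be a $p$-vector orthogonal to the first $l_i$ columns of $\mb Y_i$ for all $i\in\mathcal I_1$. Given an independent $q$-allocation on $\mathcal I_2$, let $\mb b\neq\mb 0$ be a $q$-vector orthogonal to the first $l_i$ rows of $\mb Y_i$ for all $i\in\mathcal I_2$. Both vectors are almost surely unique up to scale. Write $\omega$ for the pair of allocations and $\E_\omega$ for the average over $\omega$ with the data fixed. The \emph{projection statistic} is
$$U_N=\E_\omega\left[\frac{m\,(\mb a^T\mb Y_0\mb b)^2}{\sum_{i=0}^{m-1}(\mb a^T\mb Y_i\mb b)^2}\right]-1.$$
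Let $\Phi$ be the $\mathrm N(0,1)$ distribution function and $z_\alpha$ its upper $\alpha$-quantile.

\begin{theorem}\label{sharp}
Let $p\to\infty$ and $N-\kappa\to\infty$, with $q\leq p$ arbitrary. Under $\mathrm H_0$, $pq\,U_N/(\sqrt2\Delta_\ast)$ converges in distribution to $\mathrm N(0,1)$. Uniformly over all $(\mb M,\bS_1,\bS_2)$, the power of the test based on $U_N$ is
$$\Phi\left(-z_\alpha+\Delta\sqrt{\frac{1-\kappa/N}{2pq}}\right)+o(1).$$
This is asymptotically minimax: $\beta_N(t\Delta_\ast)\to\Phi(-z_\alpha+t/\sqrt2)$ for every $t>0$.
\end{theorem}

\subsection{Remarks}
Averaging over random projections was proposed for mean vectors by \citet{Lopes2011}. Directions drawn independently of the data can be isotropic only in a geometry chosen in advance. Our directions are generated by the residuals, which makes the directions of $\mb L_1^T\mb a$ and $\mb L_2^T\mb b$ exactly uniform although $\mb L_1$ and $\mb L_2$ are unknown.

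Determinants of block matrices are classical semi-invariants of the quiver representations used by \citet{Derksen2021}. What we add is a dimension-free bound on their averaged fluctuations under an arbitrary mean (Appendix~\ref{a:det}). After $\mb W$ is projected out, $S_N$ is a function of the eigenvalues of one $q\times q$ pencil.

Subtracting a hypothesized mean matrix from the data and inverting either test gives a confidence region for $\mb R^T\mb M\mb C$ that is valid in finite samples.

\subsection{Asymptotic power comparisons}
By Theorem~\ref{sharp}, $N$ subjects with unknown dependence are asymptotically worth $\sqrt{N(N-\kappa)}$ subjects with known dependence. For $q=1$ the power reduces to the formula of \citet{Bai1996} for $T^2$. All our lower bounds are proved with $\bS_2=\mb I_q$. Knowing the smaller covariance factor would therefore improve neither the threshold, nor the rate, nor the constant in Theorem~\ref{sharp}.

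Minimaxity does not mean dominance at every alternative. In the local power of \citet{Touloumis2015}, the term added to $-z_\alpha$ is $N\|\mb M\mb C\|^2/\{2\tr(\bS_1^2)\tr(\bS_2^2)\}^{1/2}$. Take $\bS_1=\{0.85^{|a-b|}\}$ and $\bS_2\propto\mb I_q$, as in their simulations, with $p$ large. The corresponding term in Theorem~\ref{sharp} is about $15.5\sqrt{1-\kappa/N}$ times theirs if the signal is spread evenly over the eigenvectors of $\bS_1$. It is about $0.2\sqrt{1-\kappa/N}$ times theirs if the signal is the same in every row.

\subsection{Class of dependence structures covered}
We impose no sparsity, eigenvalue or trace condition. Compound symmetry among the rows and strong latent factors are allowed. On the other hand, model~(\ref{model}) requires normal contrasts with a Kronecker product covariance, which \citet{Touloumis2015} do not.

If the whole of $\mb X_i$ is assumed matrix-variate normal, then (\ref{model}) holds and our tests keep their guarantees. In that smaller model, the lower bounds apply to tests based on the contrasts, since the discarded rows and columns carry some information about the covariance.

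\section{Two Examples}\label{s:examples}
We read off the consequences of Theorem~\ref{main} for the two designs in \citet{Touloumis2015}, assuming model~(\ref{model}). The data are not reanalyzed.

The glioblastoma study has $N=8$, and equality of five tumor fragments gives $q=4$. Arbitrarily high power can be guaranteed for sets of up to $28$ genes. For $32$ genes or more, every test has alternatives with arbitrarily large $\Delta$ at which its power is essentially no better than $\alpha$. A genome-wide analysis must therefore restrict the covariance or the direction of the signal.

The mouse aging study has $N=40$ and $q=8$, so sets of up to $312$ genes are covered. For the $22$ housekeeping genes, $\kappa=2.75$ and the threshold is four mice. Hotelling's $T^2$ on the vectorized contrasts would need $177$.

\section{Discussion}\label{s:discussion}
For matrix-variate normal contrasts, the number of subjects needed to test the mean is governed by the shape of the matrix and not by its size. We found the exact threshold, the minimax rate everywhere from the threshold upwards, and the limiting minimax power when $p$ and $N-\kappa$ grow.

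Three questions remain. The sharp constant for bounded $N-\kappa$ is unknown, and we have not tried to make the constants in Theorem~\ref{det} practical. The bound in Theorem~\ref{main}(ii) weakens as $\kappa+1-N\to0$, and we do not know the minimax power in that narrow window. Finally, the proofs rely on normality, and it would be useful to know whether the same results hold for other noise distributions.

\appendix
\section{Proof of Theorem~\ref{det}}\label{a:det}
Throughout the Appendices, $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants, and $\zeta,\zeta_1,\zeta_2,\ldots$ are independent $\mathrm N(0,1)$ variables. For weights $w_j\geq0$ with sum one, the exponential Markov inequality gives
\begin{equation}
\Pr\Big(\sum w_j\zeta_j^2\leq\epsilon\Big)\leq e^{1/2}\prod(1+w_j/\epsilon)^{-1/2}\leq\sqrt{e\epsilon}.
\label{smallball}
\end{equation}

\begin{lemma}\label{lip}
Let $h(\mb A)=\E\log|\det(\mb A+\mb Z)|$, where $\mb Z$ is a standard normal $q\times q$ matrix. For all $q$ and $\mb A$,
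$$\|\nabla h(\mb A)\|\lesssim1\qquad\text{and}\qquad \tr\{\mb A^T\nabla h(\mb A)\}\gtrsim\frac{\|\mb A\|^2}{q+\|\mb A\|^2}.$$
\end{lemma}

\begin{proof}
The function $h$ is a Gaussian convolution, hence smooth. It is unchanged when $\mb A$ is multiplied on either side by an orthogonal matrix, so we may take $\mb A=\mathrm{diag}(a_1,\ldots,a_q)$ with $a_j\geq0$. Conjugation by diagonal sign matrices shows that $\nabla h(\mb A)$ is diagonal, with elements $g_j$ say.

Let $\mb n_j=(n_{j1},\ldots,n_{jq})^T$ be a unit vector orthogonal to all rows of $\mb A+\mb Z$ except row $j$, and let $\varphi(x)=\E\log|x+\zeta|$. The vector $\mb n_j$ does not depend on $a_j$. By the base-times-height formula, neither does $h(\mb A)-\E\varphi(a_jn_{jj})$. The heat equation for $\frac12\log t+\varphi(x/\sqrt t)$ gives $\varphi''+x\varphi'=1$. Thus $\varphi'(x)=e^{-x^2/2}\int_0^xe^{t^2/2}dt\asymp x/(1+x^2)$ for $x\geq0$, and
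\begin{equation}
g_j\asymp\E\left[\frac{a_jn_{jj}^2}{1+a_j^2n_{jj}^2}\right].
\label{gj}
\end{equation}
By Jensen's inequality, $g_j^2\lesssim\E[n_{jj}^2/(1+a_j^2n_{jj}^2)]$. In particular, $g_q^2\lesssim1$.

For $j<q$, condition on the plane orthogonal to all rows except rows $j$ and $q$. Let $b_j$ be the length of the projection of the $j$th coordinate vector on this plane. Both $\mb n_j$ and $\mb n_q$ lie in the plane, so $|n_{jj}|\leq b_j$. In a suitable orthonormal basis, the coordinate vector projects to $(b_j,0)$ and row $j$ projects to $(a_jb_j+\zeta_1,\zeta_2)$. Since $\mb n_q$ is orthogonal to row $j$,
$$\E[n_{qj}^2]=\E\left[\frac{b_j^2\zeta_2^2}{\zeta_2^2+(a_jb_j+\zeta_1)^2}\right]\gtrsim\E\left[\frac{b_j^2}{1+a_j^2b_j^2}\right]\geq\E\left[\frac{n_{jj}^2}{1+a_j^2n_{jj}^2}\right]\gtrsim g_j^2.$$
The first inequality restricts to $|\zeta_1|\leq1\leq|\zeta_2|\leq2$. Summing over $j<q$ and using $\|\mb n_q\|=1$ proves the first claim.

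For the second, we show that $\Pr\{n_{jj}^2\geq1/(2q)\}\gtrsim1$. This is trivial for $q=1$. Otherwise delete row $j$, and let $\mb z$ be column $j$ and $\mb V$ the remaining square block. Then $\mb z$ is standard normal and independent of $\mb V$, and $n_{jj}^{-2}=1+\|\mb V^{-1}\mb z\|^2$.

We now use an argument of \citet{Sankar2006}. For a fixed unit vector $\mb e$, choose an orthogonal $\mb O$ that sends $\mb e$ to the first coordinate vector. Then $1/\|\mb V^{-1}\mb e\|$ is the distance from the first row of $\mb O\mb V$ to the span of the other rows. Given those rows, it is the absolute value of a normal variable of variance one. Hence $\Pr(\|\mb V^{-1}\mb e\|\leq1)\geq\Pr(|\zeta|\geq1)$. Together with $\Pr\{\|\mb z\|^2\leq2(q-1)\}\geq1/2$, this gives the required bound. By~(\ref{gj}), $a_jg_j\gtrsim a_j^2/(q+a_j^2)\geq a_j^2/(q+\|\mb A\|^2)$, and we sum over $j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{det}]
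By invariance, take $\mb L_1=\mb I_p$ and $\mb L_2=\mb I_q$. Condition on $\mb W$, let the columns of $\mb O$ be an orthonormal basis of its orthogonal complement, and put $\tilde\bT=\mb O^T\bT$. After dropping a term that is free of $t$,
$$\ell(t)=\log|\det\{\tilde\bT\sin t+\mb Z(t)\}|,\qquad\mb Z(t)=\mb O^T(\mb Z_0\sin t+\mb Z_1\cos t).$$
The matrices $\mb Z(t)$ and $\mb Z(t')$ are standard normal, with elementwise correlation $\rho=\cos(t-t')$.

\emph{Variance.} Let $\mb G_s$ be a standard $q\times q$ Brownian motion. For any $\mb A$ and $s<1$,
$$\E\big[\log|\det(\mb A+\mb G_1)|\ \big|\ \mb G_s\big]=\tfrac q2\log(1-s)+h\{(\mb A+\mb G_s)/\sqrt{1-s}\}.$$
By It\^o's formula and Lemma~\ref{lip}, the variance of this martingale at time $\rho$ is $\lesssim\int_0^\rho(1-s)^{-1}ds$. For distinct $t,t'\in[0,1]$, represent $\mb Z(t)$ and $\mb Z(t')$ as the endpoints of two Brownian motions that agree until time $\rho$ and then move independently. The covariance of $\ell(t)$ and $\ell(t')$ is that of their conditional expectations at time $\rho$. By the Cauchy--Schwarz inequality,
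$$|\mathrm{cov}[\ell(t),\ell(t')]|\lesssim-\log\{1-\cos(t-t')\}\lesssim1-\log|t-t'|.$$
Integration gives $\Var[\ell_i]\lesssim1+i$. Minkowski's inequality then gives $\Var[S_N\mid\mb W]\lesssim1$ for every $\bT$. Under $\mathrm H_0$ the conditional mean is zero, so the critical value is $\lesssim\alpha^{-1/2}$.

\emph{Mean.} By Lemma~\ref{lip}, $h(x\tilde\bT)$ is nondecreasing in $x>0$, and its derivative with respect to $\log x$ is $\gtrsim1$ when $x^2\|\tilde\bT\|^2\geq q$. So $\E[\ell_0-\ell_i]\geq0$ for all $i$. Note that $\sin t\geq1/4$ on the interval defining $\ell_0$, and $\sin t\leq2^{-i}$ on that defining $\ell_i$. If $\|\tilde\bT\|^2\geq4^Jq$, it follows that
$$\E[S_N\mid\mb W]\gtrsim\sum_{i=3}^J\frac{i-2}{i(i+1)},$$
which diverges with $J$. By Chebyshev's inequality, there is $J=J(\alpha,\beta)$ for which the conditional power on this event is at least $(1+\beta)/2$.

\emph{Size of $\tilde\bT$.} The singular value decomposition of $\bT$ gives $\|\tilde\bT\|^2=\Delta\sum w_jB_j$, with fixed weights of sum one and $B_j\sim\mathrm{Beta}\{q/2,(p-q)/2\}$. (If $p=q$, then $B_j=1$.) The product of $B_j$ and an independent $\chi^2_p$ variable is $\chi^2_q$, and $\Pr(\chi^2_p\leq2p)\geq1/2$. Thus, by~(\ref{smallball}),
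$$\Pr(B_j\leq2\epsilon q/p)\leq2\Pr(\chi^2_q\leq4\epsilon q)\lesssim\sqrt\epsilon.$$
If $\sum w_jB_j\leq\epsilon q/p$, the indices with $B_j\leq2\epsilon q/p$ have total weight at least $1/2$. Markov's inequality gives $\Pr(\|\tilde\bT\|^2\leq\epsilon\Delta q/p)\lesssim\sqrt\epsilon$. Choose $\epsilon$ to make this at most $(1-\beta)/2$, and take $k_3=4^J/\epsilon$.
\end{proof}

\section{Lower Bounds}\label{a:lower}
Take $\bS_2=\mb I_q$, and let the unspecified part of the data be independent noise with a known distribution. Put $d=Nq$. Let $\mb Y=[\mb Y_0,\ldots,\mb Y_{N-1}]$ have rows $\mb y_1^T,\ldots,\mb y_p^T$, and let $\mb D$ consist of the first $q$ columns of $\mb I_d$.

We use the Hunt--Stein theorem in the following form \citep{Bondar1981,Lehmann2005}. If a dominated testing problem is invariant under a solvable Lie group, then for every test there is an invariant test whose size is no larger and whose minimum power is no smaller. As in \citet{Giri1963}, the group is that of nonsingular lower triangular matrices, acting on $\mb Y$ from the left.

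\subsection{Proof of Theorem~\ref{main}(i)}
Here $p\geq d$. If $p>d$, a group element reduces the last row of $\mb Y$ to zero and leaves the others unchanged. If $p=d$, it reduces the last row to a prescribed unit normal to the other rows. An invariant test is therefore almost surely a function of the first $p-1$ rows. If $\bT$ vanishes outside the last row, its power equals its size, whatever the value of $\Delta$. The constant test attains $\alpha$.\qed

\subsection{Proof of Theorem~\ref{main}(ii)}
Let $k=d-p$ and $s=q-k=q(\kappa+1-N)$. Both are positive integers, so $p\geq q\geq2$. We adapt the priors of \citet{Kiefer1965}. For $a\geq0$, $\bs\eta\in\mathbb R^p$ and $\mb v\in\mathbb R^q$, set
$$\bS_1=(\mb I_p+\bs\eta\bs\eta^T)^{-1},\qquad\E[\mb Y_0]=a\bS_1\bs\eta\mb v^T,\qquad b=\|\bs\eta\|^2/(1+\|\bs\eta\|^2),$$
so that $\Delta=a^2b\|\mb v\|^2$. Give $(\bs\eta,\mb v)$ the density proportional to
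$$(1+\|\bs\eta\|^2)^{-d/2}\exp\left[-\{1+a^2(1-b)\}\|\mb v\|^2/2\right],$$
which is integrable because $d>p$. The case $a=0$ is a prior on $\mathrm H_0$.

For $a>0$, the variable $w=a^2(1-b)$ has density proportional to
$$(1-w/a^2)^{p/2-1}w^{k/2-1}(1+w)^{-q/2},\qquad0<w<a^2.$$
Since $k<q$, it converges in distribution as $a\to\infty$. Given $w$, $\Delta$ is distributed as $(a^2-w)\chi^2_q/(1+w)$. Hence $\Delta\to\infty$ in probability.

The marginal density of $\mb Y$ is proportional to
\begin{multline*}
e^{-\|\mb Y\|^2/2}\iint\exp\left\{-\tfrac12\|\mb Y^T\bs\eta\|^2+a\bs\eta^T\mb Y\mb D\mb v-\tfrac12(1+a^2)\|\mb v\|^2\right\}d\bs\eta\,d\mb v\\
\propto e^{-\|\mb Y\|^2/2}\det(\mb Y\mb Y^T)^{-1/2}\det(\mb I_q+a^2\mb D^T\mb P\mb D)^{-1/2},
\end{multline*}
where $\mb P=\mb I_d-\mb Y^T(\mb Y\mb Y^T)^{-1}\mb Y$. Call this distribution $Q_a$. Under $Q_0$, $\mb P$ is a uniformly distributed projection of rank $k$. Let $\lambda_1,\ldots,\lambda_k$ be the nonzero eigenvalues of $\mb D^T\mb P\mb D$. Their product has Wilks's distribution \citep[Section~8.4]{Anderson2003}, that of $\prod_{j=s}^{q-1}B_j$ with independent $B_j\sim\mathrm{Beta}\{(j+1)/2,(d-q)/2\}$.

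The ratio $dQ_a/dQ_0$ is proportional to $\prod(a^{-2}+\lambda_i)^{-1/2}$. This increases to $\prod\lambda_i^{-1/2}$, which is integrable because $s\geq1$. Thus $Q_a$ converges in total variation to a distribution $Q_\infty$, and the Kullback--Leibler divergence is
$$\mathrm{KL}(Q_0,Q_\infty)=\sum_{j=s}^{q-1}\left\{\log\E[B_j^{-1/2}]+\tfrac12\E[\log B_j]\right\}.$$
On $[-1/2,0]$, the second derivative of $x\mapsto\log\E[B_j^x]$ is at most the trigamma function at $j/2$, which is at most $2/j+4/j^2\leq6/j$. By Taylor's theorem the $j$th term is at most $3/(4j)$. Therefore
$$\mathrm{KL}(Q_0,Q_\infty)+\log2\leq\tfrac34\{1+\log(q/s)\}+\log2\leq\log(5q/s).$$

A level $\alpha$ test with power at least $\beta$ on $\{\Delta\geq t\}$ rejects with probability at most $\alpha$ under $Q_0$, and at least $\beta$ under $Q_\infty$. The data processing inequality gives $\mathrm{KL}(Q_0,Q_\infty)+\log2\geq-(1-\alpha)\log(1-\beta)$. Combining the two bounds proves the claim.\qed

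\subsection{The lower bounds in Theorems~\ref{main}(iii) and~\ref{sharp}}\label{a:lan}
Now $N\geq\kappa+1$. For $j=1,\ldots,p$ and $\gamma>0$, put
$$x_j=\frac{d-j+1}{d},\qquad\Lambda=q\sum_{j=1}^px_j^{-2},\qquad\tau_j=\frac{\gamma}{x_j^2\sqrt\Lambda}.$$
Comparing the sum with an integral gives
\begin{equation}
\frac13\leq\frac{d(d-p)}{(d+1)(d-p+1)}\leq\frac{\Lambda}{\Delta_\ast^2}\leq1.
\label{Lambda}
\end{equation}
Take $\bS_1=\mb I_p$, and let the elements of $\bT$ be independent, with distribution $\mathrm N(0,\tau_j)$ in row $j$. Then $\E[\Delta]=\gamma\sqrt\Lambda$ and $q\sum\tau_j^2x_j^2=\gamma^2$. Write $\E_\gamma$ for expectation under this prior, and $\E_0$ under $\mathrm H_0$.

Let $\mb P_j$ project on the orthogonal complement of $\mb y_1,\ldots,\mb y_{j-1}$. Gram--Schmidt orthogonalization is a lower triangular operation, so an invariant statistic is a function of the residuals $\mb P_j\mb y_j$. Put $\mb H_j=\mb D^T\mb P_j\mb D$, which is almost surely nonsingular, and $\bs\xi_j=\mb H_j^{-1/2}\mb D^T\mb P_j\mb y_j$.

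Given the earlier residuals, $\bs\xi_j$ is $\mathrm N(\mb 0,\mb I_q)$ under $\mathrm H_0$ and $\mathrm N(\mb 0,\mb I_q+\tau_j\mb H_j)$ under the prior. The component of $\mb P_j\mb y_j$ orthogonal to the columns of $\mb P_j\mb D$ is independent of $\bs\xi_j$ and has the same distribution in both cases. The likelihood ratio $\mathcal L_\gamma$ of the residuals therefore satisfies
\begin{equation}
\log\mathcal L_\gamma=\frac12\sum_j\left\{\bs\xi_j^Tf(\tau_j\mb H_j)\bs\xi_j-\tr f(\tau_j\mb H_j)\right\}-\frac12\sum_j\tr\,g(\tau_j\mb H_j),
\label{lr}
\end{equation}
where $f(u)=u/(1+u)$ and $g(u)=\log(1+u)-f(u)$. Note that $0\leq f'(u)\leq1$ and $0\leq g'(u)\leq u$.

Under $\mathrm H_0$, $\mb P_j$ is a uniformly distributed projection with mean $x_j\mb I_d$. Its diagonal elements have variance $2x_j(1-x_j)/(d+2)$, and the others have variance $x_j(1-x_j)d/\{(d-1)(d+2)\}$. Both are at most $2x_j/d$. Since $dx_j\geq q(N-\kappa)$,
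\begin{equation}
\E_0\|\mb H_j-x_j\mb I_q\|^2\leq\frac{2qx_j^2}{N-\kappa}.
\label{Hj}
\end{equation}

\emph{The rate.} By~(\ref{lr}) and~(\ref{Hj}),
$$\E_0[-\log\mathcal L_\gamma]\leq\tfrac14\sum\tau_j^2\,\E_0[\tr(\mb H_j^2)]\leq3\gamma^2/4.$$
Pinsker's inequality gives $\E_\gamma[\phi]\leq\alpha+\gamma$ for every invariant level $\alpha$ test. With~(\ref{smallball}) and the Hunt--Stein theorem,
$$\beta_N(\epsilon\gamma\sqrt\Lambda)\leq\alpha+\gamma+\sqrt{e\epsilon}.$$
Taking $\gamma$ and $\epsilon$ small and using~(\ref{Lambda}) proves the first inequality in Theorem~\ref{main}(iii).

\emph{The constant.} Let $p\to\infty$ and $N-\kappa\to\infty$, with $\gamma$ fixed. Then $\Lambda/\Delta_\ast^2\to1$ and
\begin{equation}
p(1-\kappa/N)=\left\{\frac1p+\frac1{q(N-\kappa)}\right\}^{-1}\to\infty.
\label{diverge}
\end{equation}
As $x_j\geq1-\kappa/N$, it follows that $\epsilon_N=\max_j(x_j\sqrt\Lambda)^{-1}\to0$. Under $\mathrm H_0$ the $\bs\xi_j$ are independent, so
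$$\Xi=\frac1{\sqrt{2\Lambda}}\sum_j\frac{\|\bs\xi_j\|^2-q}{x_j}$$
has variance one and converges in distribution to $\mathrm N(0,1)$ by Lyapunov's theorem.

Replace $\mb H_j$ by $x_j\mb I_q$ in~(\ref{lr}). By~(\ref{Hj}), the first term changes by a martingale of variance at most $\gamma^2/(N-\kappa)$. The second changes in $L^1$ by at most
$$\sum\tau_j^2\,\E_0\big[\|\mb H_j-x_j\mb I_q\|\,\|\mb H_j+x_j\mb I_q\|\big]\lesssim\gamma^2/\sqrt{N-\kappa}.$$
Since $\tau_jx_j\leq\gamma\epsilon_N$, we may then replace $f(u)$ by $u$ and $g(u)$ by $u^2/2$. Hence, under $\mathrm H_0$,
$$\log\mathcal L_\gamma=\gamma\Xi/\sqrt2-\gamma^2/4+o_P(1).$$
The limit of $\mathcal L_\gamma$ has mean one, so $\mathcal L_\gamma$ is uniformly integrable. By the Neyman--Pearson lemma, invariant level $\alpha$ tests satisfy $\E_\gamma[\phi]\leq\Phi(-z_\alpha+\gamma/\sqrt2)+o(1)$. Under the prior, $\Delta/\E[\Delta]$ has variance at most $2\epsilon_N^2$, so $\Delta/\Delta_\ast\to\gamma$ in probability. Letting $\gamma$ decrease to $t$ yields
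\begin{equation}
\limsup\beta_N(t\Delta_\ast)\leq\Phi(-z_\alpha+t/\sqrt2).
\label{envelope}
\end{equation}

\section{Proof of Theorem~\ref{sharp} and Completion of Theorem~\ref{main}}\label{a:proj}
By invariance, take $\mb L_1=\mb I_p$ and $\mb L_2=\mb I_q$, and normalize $\mb a$ and $\mb b$ to unit length.

\begin{lemma}\label{alloc}
Let $k\geq q$, $K=2+\lceil(k-1)/q\rceil$ and $\nu>K$. For two independent $k$-allocations $l$ and $l'$ on $\nu$ indices, let $D=\frac12\sum|l_i-l_i'|$. Then
$$\E\left[\frac1{1+D}\right]\leq\frac{1+O(\nu^{-1/3})}{k(1-K/\nu)},$$
with an absolute implied constant.
\end{lemma}

\begin{proof}
The case $k=1$ is trivial, so let $k\geq2$. Condition on $l'$, and let $\pi$ be the ordering used for $l$. The first two values of $l$ are uniform on a square grid of side at least $q/2$. At most $8j$ grid points lie at maximum-norm distance $j\geq1$ from $(l'_{\pi_1},l'_{\pi_2})$, and at such points $D\geq j/2$. Therefore
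\begin{equation}
\E[(1+D)^{-1}\mid\pi]\leq\frac4{q^2}\Big(1+\sum_{j=1}^q\frac{8j}{1+j/2}\Big)\lesssim\frac1q.
\label{grid}
\end{equation}

The allocations have equal totals, and $l$ vanishes after position $K$. Hence $D\geq D_0=\sum_{j>K}l'_{\pi_j}$. This is the sum of a sample drawn without replacement from numbers in $[0,q]$, and its mean is $\mu=(k-1)(1-K/\nu)$. With $\bar l=(k-1)/\nu$,
$$\Var[D_0]=\frac{K(\nu-K)}{\nu(\nu-1)}\sum(l_i'-\bar l)^2\leq\frac{K(\nu-K)}{\nu(\nu-1)}(k-1)(q-\bar l)\lesssim\frac{\mu^2}\nu,$$
because $q-\bar l\leq q(\nu-K+3)/\nu\leq4q(\nu-K)/\nu$ and $Kq\lesssim k-1$.

Chernoff's bound remains valid without replacement \citep[Theorem~4]{Hoeffding1963}, and gives $\Pr(D_0<\mu/2)\leq e^{-\mu/(8q)}$. The geometric mean of this and Chebyshev's bound is $\lesssim\nu^{-1/2}e^{-\mu/(16q)}$. As $D_0$ is determined by $\pi$, (\ref{grid}) shows that
$$\E\left[\frac{1+\mu}{1+D}\right]\leq\frac1{1-\epsilon}+2\Pr\{D_0<(1-\epsilon)\mu\}+O\left(\frac{1+\mu}q\,\nu^{-1/2}e^{-\mu/(16q)}\right).$$
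For $\epsilon=\nu^{-1/3}$, the right side is $1+O(\nu^{-1/3})$. Finally, $1+\mu\geq k(1-K/\nu)$.
\end{proof}

\begin{lemma}\label{psi}
For $m\geq4$, let $\psi(\mb x)=mx_0^2/\|\mb x\|^2-1$, where $\mb x=(x_0,\ldots,x_{m-1})^T$. Let $\mb e=(1,0,\ldots,0)^T$, let $\bs\zeta$ be a standard normal $m$-vector, and put $F(s)=\E\psi(\sqrt s\,\mb e+\bs\zeta)$ and $c_m=(m-1)/(m+2)$. Then $F$ is increasing and concave, $F(0)=0$, and $c_m(1-s/2)\leq F'(s)\leq c_m$. Moreover, $\Var[\psi(\bs\zeta)]=2c_m$, and
$$\Var[\psi(\delta\mb e+\bs\zeta)]\lesssim1+F(\delta^2),\qquad\E\{\psi(\delta\mb e+\bs\zeta)-\psi(\bs\zeta)\}^2\lesssim\delta^2+\delta^4.$$
\end{lemma}

\begin{proof}
Let $\mb x=\sqrt s\,\mb e+\bs\zeta$, and represent $x_0^2$ as $\chi^2_{1+2J}$ with $J\sim\mathrm{Poisson}(s/2)$. Given $J$, the ratio $B=x_0^2/\|\mb x\|^2$ is $\mathrm{Beta}\{1/2+J,(m-1)/2\}$ and is independent of $\|\mb x\|^2\sim\chi^2_{m+2J}$. This gives the null variance, and
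$$F(s)=\E\left[\frac{2J(m-1)}{m+2J}\right],\qquad F'(s)=\E\left[\frac{m(m-1)}{(m+2J)(m+2J+2)}\right].$$
So $F'$ is positive and decreasing, and lies between $c_m\Pr(J=0)$ and $c_m$. Next,
$$\E\|\nabla\psi(\mb x)\|^2=4m^2\,\E\left[\frac{B(1-B)}{\|\mb x\|^2}\right]\leq\frac{4m}{m-2}\{1+F(s)\}.$$
The Gaussian Poincar\'e inequality gives the variance bound. Integrating the gradient along the segment from $\bs\zeta$ to $\delta\mb e+\bs\zeta$, and using $F(s)\leq s$, gives the last bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{sharp}]
Put $\sigma=\Delta_\ast/(pq)=\{pq(1-\kappa/N)\}^{-1/2}$, which tends to zero by~(\ref{diverge}). Primes refer to an independent copy $\omega'$ of $\omega$. Define
$$\mb A=\E_\omega[\mb a\mb a^T],\quad\mb B=\E_\omega[\mb b\mb b^T],\quad\rho=(\mb a^T\mb a')(\mb b^T\mb b'),\quad\hat\sigma^2=\E_{\omega,\omega'}[\rho^2]=\tr(\mb A^2)\tr(\mb B^2).$$

\emph{Step 1: the directions.} Two $p$-allocations share $p-1-D$ columns. Given these columns, $\mb a$ and $\mb a'$ are, up to sign, independent and uniform on the unit sphere of a space of dimension $1+D$. Thus $\E[\tr(\mb A^2)]=\E[(1+D)^{-1}]$, and similarly for $\mb B$. The matrices $\mb A$ and $\mb B$ are independent. Since $m\to\infty$ and $m=o(N-\kappa)$, Lemma~\ref{alloc} gives
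\begin{equation}
\E[\tr(\mb A^2)]\leq\frac{1+o(1)}{p(1-\kappa/N)},\qquad\E[\tr(\mb B^2)]\leq\frac{1+o(1)}q,\qquad\E[\hat\sigma^2]\leq\{1+o(1)\}\sigma^2.
\label{AB}
\end{equation}

Rotate the $\mb Z_i$ on the left for $i\in\mathcal I_1$ and on the right for $i\in\mathcal I_2$. This shows that $\mb A$ and $\mb B$ have orthogonally invariant distributions. It also shows that, for fixed $\omega$ and $\omega'$, the vectors $\mb a$ and $\mb b$ are uniform up to sign, and independent of each other and of $\rho^2$. Write $\delta=\mb a^T\bT\mb b$ and $\bar s=\Delta/(pq)$. Then $\delta^2$ is independent of $\rho^2$, and the moments of the uniform distribution give $\E[\delta^2]=\bar s$ and $\E[\delta^{2j}]\lesssim\bar s^j$ for $j=2,3$.

\emph{Step 2: a variance bound.} Let $\mathcal F$ be generated by $\mb Y_m,\ldots,\mb Y_{N-1}$, and put $\bs\zeta_\omega=(\mb a^T\mb Z_i\mb b)_{0\leq i<m}$. Given $\mathcal F$, the vectors $\bs\zeta_\omega$ and $\bs\zeta_{\omega'}$ are standard normal with cross-covariance $\rho\mb I_m$, and
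$$U_N=\E_\omega[\psi(\delta\mb e+\bs\zeta_\omega)],\qquad\hat\mu=\E[U_N\mid\mathcal F]=\E_\omega[F(\delta^2)].$$
Let $f_\omega$ denote either $\psi(\delta\mb e+\cdot)$ or $\psi(\delta\mb e+\cdot)-\psi$. Since $\psi$ is even in each coordinate, the linear Hermite component of $f_\omega$ is $2\delta F'(\delta^2)x_0$ in both cases. By Mehler's formula, the components of degree $j$ enter the covariance with the factor $\rho^j$. Bounding $|\rho|^j$ by $\rho^2$ for $j\geq2$, and using the symmetry of $\omega$ and $\omega'$,
\begin{equation}
\Var\big[\E_\omega f_\omega(\bs\zeta_\omega)\mid\mathcal F\big]\leq\big\|\E_\omega[2\delta F'(\delta^2)\mb a\mb b^T]\big\|^2+\E_{\omega,\omega'}\big[\rho^2\,\Var\{f_\omega(\bs\zeta)\mid\mathcal F\}\big].
\label{mehler}
\end{equation}

\emph{Step 3: the null distribution.} Let $U_N^\ast=U_N/(\sqrt2\sigma)$. By~(\ref{AB}), (\ref{mehler}) and Lemma~\ref{psi}, $\E_0[U_N^\ast]=0$ and $\E_0[U_N^{\ast2}]\leq1+o(1)$. We compare $U_N^\ast$ with the variable $\Xi$ of Appendix~\ref{a:lan}.

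Since $U_N$ is invariant, $\E_0[U_N\mathcal L_\gamma]=\E_\gamma[F(\delta^2)]$. Differentiate at $\gamma=0$ with the dimensions fixed. Dominated convergence applies because $U_N$ is bounded, the eigenvalues of $\mb H_j$ lie in $[0,1]$, and $F(s)\leq s$. We obtain
$$\E_0[U_N\dot{\mathcal L}]=\frac{c_m\sqrt\Lambda}{pq}=\{1+o(1)\}\sigma,\qquad\dot{\mathcal L}=\frac1{2\sqrt\Lambda}\sum_j\frac{\bs\xi_j^T\mb H_j\bs\xi_j-\tr(\mb H_j)}{x_j^2}.$$
By~(\ref{Hj}), $\E_0(\dot{\mathcal L}-\Xi/\sqrt2)^2\leq1/(N-\kappa)$. Hence $\E_0[U_N^\ast\Xi]\to1$, and so $\E_0(U_N^\ast-\Xi)^2\to0$. Thus $U_N^\ast$ is asymptotically $\mathrm N(0,1)$, and its critical value tends to $z_\alpha$.

\emph{Step 4: local alternatives.} Suppose that $0<\Delta=O(\Delta_\ast)$, so that $\bar s=O(\sigma)$. Orthogonal conjugation acts irreducibly on the traceless symmetric $p\times p$ matrices, a space of dimension at least $p^2/2$. The covariance of $\mb A-\mb I_p/p$ is therefore a multiple of the identity on that space. For a fixed nonzero positive semi-definite $\mb G$, it follows that $p\,\tr(\mb A\mb G)/\tr(\mb G)$ has mean one and variance at most $2\{\E[\tr(\mb A^2)]-1/p\}$. This tends to zero by~(\ref{diverge}) and~(\ref{AB}). The same holds for $\mb B$ with $q$ in place of $p$, the case $q=1$ being trivial. Applying these two facts in turn,
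$$\E_\omega[\delta^2]=\tr(\mb A\bT\mb B\bT^T)=\bar s\{1+o_P(1)\}.$$
As $F(s)=c_ms+O(s^2)$ and $\E[\delta^4]\lesssim\bar s^2$, we conclude that
\begin{equation}
\hat\mu=\bar s\{1+o_P(1)\}.
\label{drift}
\end{equation}

Let $U_N^0$ be the statistic computed from the same $\mb Z_i$ with $\bT=\mb 0$, and apply~(\ref{mehler}) to $U_N-U_N^0$. Since $\delta F'(\delta^2)=c_m\delta+O(|\delta|^3)$ and $\E_\omega[\delta\mb a\mb b^T]=\mb A\bT\mb B$, the expectation of the first term is
$$\lesssim\E\|\mb A\bT\mb B\|^2+\E[\delta^6]=\bar s\,\E[\hat\sigma^2]+O(\bar s^3)=o(\sigma^2).$$
By Lemma~\ref{psi} and the independence in Step 1, the expectation of the second is $\lesssim\E[\hat\sigma^2](\bar s+\bar s^2)=o(\sigma^2)$. Hence $U_N=U_N^0+\bar s+o_P(\sigma)$. Because $\bar s/\sigma=\Delta/\Delta_\ast$, Step 3 gives the stated power.

\emph{Step 5: distant alternatives.} Suppose that $\Delta/\Delta_\ast\to\infty$. Since $F$ is increasing, shrinking $\bT$ can only decrease $\hat\mu$. Shrink it to noncentrality $t\Delta_\ast$, with $t$ arbitrary, and apply~(\ref{drift}). This shows that $\hat\mu/\sigma\to\infty$ in probability.

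The matrix $\mb B\otimes\mb A=\E_\omega[\mathrm{vec}(\mb a\mb b^T)\mathrm{vec}(\mb a\mb b^T)^T]$ has operator norm at most $\hat\sigma$. Consequently $\E_{\omega'}[\rho^2]\leq\hat\sigma$, and $\|\E_\omega[u_\omega\mb a\mb b^T]\|^2\leq\hat\sigma\E_\omega[u_\omega^2]$ for any scalars $u_\omega$. By concavity, $sF'(s)^2\leq F(s)$. Now~(\ref{mehler}) and Lemma~\ref{psi} give
$$\Var[U_N\mid\mathcal F]\lesssim\hat\sigma^2+\hat\sigma\hat\mu.$$
As $\hat\sigma=O_P(\sigma)$, Chebyshev's inequality shows that $U_N/\hat\mu\to1$ in probability. The power therefore tends to one.

Every sequence of parameters has a subsequence covered by Step 3, 4 or 5, which proves the uniform power formula. Together with~(\ref{envelope}), it gives the limit of $\beta_N(t\Delta_\ast)$.
\end{proof}

\begin{proof}[Proof of the second inequality in Theorem~\ref{main}(iii)]
Choose $t$ with $\Phi(-z_\alpha+t/\sqrt2)>\beta$. There is $k_0=k_0(\alpha,\beta)\geq16$ such that $\beta_N(t\Delta_\ast)\geq\beta$ whenever $\min(\kappa,N-\kappa)\geq k_0$. Otherwise, since $p\geq\kappa$, a sequence of exceptions would contradict Theorem~\ref{sharp}. If instead $\min(\kappa,N-\kappa)<k_0$, then~(\ref{rate2}) gives $p\leq\sqrt{k_0}\,\Delta_\ast$, and Theorem~\ref{det} applies. Hence $k_2=\max(t,k_3\sqrt{k_0})$ works in all cases.
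\end{proof}

\end{document}
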